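\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\opt}{\mathrm{OPT}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nnz}{nnz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Tensor Regression at Every Condition Number:\\ A Simple Approximation Scheme with an Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor regression minimizes a convex loss over the non-convex set of tensors of low Tucker rank. For general losses, known methods either recover a planted model or compete with the best low-rank model by using a larger rank. We determine the cost of solving the problem as posed. Consider any nonnegative loss with condition number $\kappa$ on tensors of fixed order. A random walk driven by sketched gradients finds a tensor of rank at most $R$ whose loss is within a factor $1+\epsilon$ of the global optimum. Up to a factor $\kappa$ and logarithms, it evaluates $\exp(O(\kappa R^2/\epsilon))$ gradients, whatever the dimensions. This exponent is optimal in all three parameters: unconditionally for gradient queries, and under Gap-ETH for running time. Both bounds appear to be new even for matrices. For slice-wise tensor regression with any fixed isometry constant below one, we obtain a near-linear time approximation scheme whose working memory is proportional to the size of the factored model.
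\end{abstract}

\section{Introduction}

Many prediction problems have parameters indexed in several directions, such as \textit{feature} $\times$ \textit{user} $\times$ \textit{criterion} in multi-task learning, or \textit{source} $\times$ \textit{target} $\times$ \textit{variable} in climate forecasting. Tensor regression ties these parameters together by requiring that they form a tensor of low Tucker rank. The loss is usually convex, and all of the difficulty lies in the constraint.

\citet{yu16} sought a single simple solver for this problem, one that applies to many losses, sketches instead of computing large singular value decompositions (SVDs), needs little memory, and is provably near-optimal. Their Tensor Projected Gradient (TPG) method is analyzed for a restricted isometry constant $\delta_{2R}<1/3$, that is, for a condition number below $2$. The analysis treats the projection onto low-rank tensors as exact, although this projection is NP-hard even at rank one \citep{hillar}.

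The later literature offers three kinds of guarantee (Table~\ref{tb}). One bounds the distance to a planted tensor in terms of the noise. Another matches the best rank-$R$ loss with a model of larger rank. The third gives a true $(1+\epsilon)$-approximation, but only for special losses such as the distance to a given tensor. None says how to approach the best rank-$R$ fit when the predictors are correlated and the responses are arbitrary.

In this paper we introduce the Tensor Gradient Walk (TGW). It stores one $R$-column factor for each mode, fits the core by gradient descent, and adds a random sketch of the gradient to each factor. Whenever the loss is not yet near-optimal, such a step has constant probability of making a definite amount of progress toward a \emph{global} optimum, even if it starts at a local one.

Our analysis shows that, for tensors of fixed order, the number of gradients needed for a $(1+\epsilon)$-approximation is
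\[
\exp\big(\Theta(\kappa R^2/\epsilon)\big),
\]
up to a factor $\kappa$ and logarithms (Theorems~\ref{thm:main} and~\ref{thm:lower}). This holds for every approximation factor $1<1+\epsilon\le\kappa/\kappa_0$, where $\kappa_0$ is an absolute constant. A factor of order $\kappa$ is easy to obtain, so this covers the whole trade-off between accuracy and work up to constants. In the model of \citet{yu16}, the condition $\delta_{2R}<1/3$ becomes $\delta_1<1$, no projection oracle is needed, and the responses may be arbitrary (Corollary~\ref{cor:slice}).

\begin{table}[t]
\centering\small
\caption{Guarantees for minimizing a loss under a rank-$R$ constraint.}\label{tb}
\begin{tabular}{l|l|l|l}
\hline
WORK & LOSS & RANK & GUARANTEE\\ \hline
\citet{yu16} & least squares, $\delta_{2R}<1/3$ & $R$ & noise level, given exact projections\\
\citet{as22} & any $\kappa$, matrices & $\tilde O(\kappa R)$ & $\opt$ plus additive error\\
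\citet{swz,mwz} & Frobenius distance & $R$ & $(1+\epsilon)\opt$\\
\citet{rsw} & low-rank weights, matrices & $R$ & $(1+\epsilon)\opt$\\
This paper & any $\kappa$, any order & $R$ & $(1+\epsilon)\opt$\\ \hline
\end{tabular}
\end{table}

\section{Preliminary}

Tensors are calligraphic, and matrices and vectors are bold. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $z_+=\max\{z,0\}$. Our algorithms use exact real arithmetic.

\textbf{Tucker Rank.} For $\W\in\R^{D_1\times\dots\times D_N}$ with $N\ge2$, let $\W_{(n)}$ be the unfolding with $D_n$ rows. The mode product is given by $(\W\times_n\M U)_{(n)}=\M U\W_{(n)}$. We put $\rank(\W)=\max_n\rank(\W_{(n)})$.

\textbf{Condition Number.} Throughout, the loss $f$ is nonnegative and differentiable. For known $0<\mu\le L$ and all $\W,\W'$, it satisfies
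\begin{equation}\label{eq:cond}
\tfrac\mu2\|\W'-\W\|^2\le f(\W')-f(\W)-\langle\nabla f(\W),\W'-\W\rangle\le\tfrac L2\|\W'-\W\|^2 .
\end{equation}
Its condition number is $\kappa=L/\mu$. A \emph{query} returns $f(\W)$ and $\nabla f(\W)$. We use three consequences of \eqref{eq:cond} and $f\ge0$:
\begin{align}
\|\nabla f(\W)\|^2&\le 2Lf(\W),\label{eq:grad}\\
\|\W-\W'\|^2&\le 4\big(f(\W)+f(\W')\big)/\mu,\label{eq:dist}\\
f(\W')&\le 2f(\W)+L\|\W'-\W\|^2.\label{eq:up}
\end{align}
For \eqref{eq:grad}, take $\W'=\W-\nabla f(\W)/L$. For \eqref{eq:dist}, expand $f$ from the midpoint toward both endpoints. Inequality \eqref{eq:up} follows from \eqref{eq:cond} and \eqref{eq:grad}.

\textbf{Factors.} A \emph{factor} of a matrix $\M M$ of rank at most $R$ is a matrix $\M A$ with $R$ columns such that $\M A\M A^\top=\M M\M M^\top$. Then $\M M=\M A\M Q$, where $\M Q=\M A^\dagger\M M$ has $R$ rows and $\|\M Q\|_{\rm op}\le1$. We write $\mathrm{Factor}_n(\W)$ for a factor of a best rank-$R$ approximation of $\W_{(n)}$. If $\W$ has rank at most $R$ and is given in Tucker form, it is computed from the core.

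\section{Related Work}

TPG descends from singular value projection \citep{jain}. \citet{rauhut} and \citet{chen} analyze related tensor methods with computable projections, and bound the distance to a planted tensor. \citet{haupt} reduce the sample size by sketching, which leaves a smaller instance of the same non-convex problem. Spurious local minima occur even for rank-one matrices without noise, once the isometry constant reaches $1/2$ \citep{zsl}.

Greedy methods handle any condition number by raising the rank \citep{sgs,bahadori}. For matrices, \citet{as22} reach loss $\opt+\zeta$ at rank $O(R(\kappa+\log(f(0)/\zeta)))$. We borrow two ideas from this line of work. One is to refit on the current subspaces, and the other is that the remaining gradient correlates with any better solution.

For the loss $\|\W-\mathcal Y\|^2$, \citet{swz} give an approximation scheme with exponent $O(R^2/\epsilon+R^3)$ at order three. \citet{mwz} obtain the exponent $O(N^2R^2\epsilon^{-1}\log N\log(NR/\epsilon))$. Like us, they use sketches of size exactly $R$ and accept an exponentially small success probability. At $\kappa=1$ our exponent has neither the $R^3$ term nor the logarithms, although our exponential factor multiplies the input size and theirs does not. These methods sketch the target $\mathcal Y$. For a general loss the useful directions depend on the current fit, so we find them adaptively. Schemes for weighted losses assume low-rank weights \citep{rsw}, and \citet{bm} give additive approximations for linear objectives over product tensors.

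Our analysis follows a random walk's distance to an unknown optimum, as in Sch\"oning's satisfiability algorithm \citep{schoning} and the subspace fitting algorithm of \citet{sv}. Our query lower bound uses the classical device of hiding a point outside a ball \citep{brieden}. Its new ingredient is an embedding of a $\Theta(\kappa R^2/\epsilon)$-dimensional search problem into a rank constraint. \citet{gillis} proved NP-hardness of weighted rank-one approximation; Theorem~\ref{thm:lower}(c) is a quantitative version.

\section{Tensor Regression by a Random Walk}

\subsection{Tensor Regression}

The problem is
\begin{equation}\label{eq:problem}
\opt=\min\{f(\W):\rank(\W)\le R\}.
\end{equation}
The feasible set is closed and $f$ is coercive, so we may fix a minimizer $\W^\star$. We assume nothing about its singular values or about $\nabla f(\W^\star)$. Given $\epsilon>0$ and $0<\zeta<f(0)$, we call $\widehat\W$ an \emph{$(\epsilon,\zeta)$-solution} if
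\[
\rank(\widehat\W)\le R\qquad\text{and}\qquad f(\widehat\W)\le\max\{(1+\epsilon)\opt,\ \zeta\}.
\]
The floor $\zeta$ covers the case $\opt=0$. It affects the cost only through $\ell=\lceil\log_2(f(0)/\zeta)\rceil$.

\subsection{Tensor Gradient Walk}

Let $\epsilon\le1$. Algorithm~\ref{alg:tgw} repeatedly starts a short walk from the best tensor found so far. The walk, Algorithm~\ref{alg:walk}, receives a loss scale $F$ and uses the parameters
\begin{gather*}
\rho=\sqrt{8F/\mu},\qquad B=\lceil2^{14}\kappa N^2R^2\rceil,\qquad T=\lfloor B(2/\epsilon-1)\rfloor+1,\\
J=\lceil\kappa\ln(416N\kappa^2/\epsilon)\rceil,\qquad \eta_t=\frac{32\rho N\sqrt{\kappa NR}}{t+B}.
\end{gather*}

The state of the walk is a list of matrices $\M A_n\in\R^{D_n\times R}$. At each step, let $\M V_n$ have $\min\{R,D_n\}$ orthonormal columns whose span contains the columns of $\M A_n$. Put $\M P_n=\M V_n\M V_n^\top$ and
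\[
\Pi\W=\W\times_1\M P_1\cdots\times_N\M P_N .
\]
The range of $\Pi$ is a linear space of feasible tensors, so minimizing $f$ over it is a convex problem. After solving it approximately, we split the part of the gradient $\G$ outside this space among the modes:
\begin{equation}\label{eq:Gn}
\M G_n=(\M I-\M P_n)\big(\G\times_1\M V_1^\top\cdots\times_{n-1}\M V_{n-1}^\top\big)_{(n)} .
\end{equation}
Each $\M A_n$ then moves along a sketch $\M G_n\M\Omega_n$. The matrices $\M\Omega_n$ have $R$ columns, and their entries, taken together, are four-wise independent uniform signs \citep{ams}.

\begin{algorithm}[h]
\caption{Tensor Gradient Walk}\label{alg:tgw}
\begin{algorithmic}[1]
\STATE $\widehat\W\gets0$
\FOR{$10\ell\cdot96^{T}$ rounds}
\STATE $\W\gets\mathrm{Walk}(\widehat\W,f(\widehat\W),\epsilon,0)$; if $f(\W)<f(\widehat\W)$, set $\widehat\W\gets\W$
\ENDFOR
\RETURN $\widehat\W$
\end{algorithmic}
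\end{algorithm}

\begin{algorithm}[h]
\caption{$\mathrm{Walk}(\W^0,F,\epsilon,t_0)$}\label{alg:walk}
\begin{algorithmic}[1]
\STATE $\M A_n\gets\mathrm{Factor}_n(\W^0)$ for all $n$
\FOR{$t=t_0,\dots,T-1$}
\STATE Form $\{\M V_n\}$ and $\Pi$ from $\{\M A_n\}$
\STATE \textbf{Refit:} set $\W\gets\Pi\W^0$, then repeat $\W\gets\W-\Pi\nabla f(\W)/L$ for $J$ steps
\STATE Record $\W$, set $\G\gets\nabla f(\W)$, and define $\{\M G_n\}$ by \eqref{eq:Gn}
\STATE \textbf{Reset:} with probability $1/2$, set $\M A_n\gets\mathrm{Factor}_n(\W)$ for all $n$
\STATE Draw $\{\M\Omega_n\}$ and an independent uniform sign $\sigma$
\STATE \textbf{Move:} $\M A_n\gets\M A_n+\eta_t\,\sigma\,\M G_n\M\Omega_n/\sqrt{2Lf(\W)}$ for all $n$
\ENDFOR
\RETURN the recorded tensor of least loss
\end{algorithmic}
\end{algorithm}

Both algorithms stop if they meet a feasible tensor of loss zero. The walk makes no attempt to decrease the loss at every step, and this is what lets it leave a local optimum.

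\section{Theoretical Analysis}

We first bound the cost of TGW, and then show that no method has a smaller exponent.

\subsection{Approximation Guarantee}

\begin{definition}[Factor Distance]
Let $\mathcal U_n$ be the compact set of factors of $\W^\star_{(n)}$. The distance of a state from the optimum is $\Psi=\sum_n\dist(\M A_n,\mathcal U_n)^2$.
\end{definition}

The first lemma is a standard property of the Bures--Wasserstein distance \citep{bhatia}. It shows that a reset gives $\Psi\le N\|\W-\W^\star\|^2$, however the singular values of $\W^\star$ are spread.

\begin{lemma}[Reset]\label{lem:reset}
If $\M A$ is a factor of a matrix $\M M$ of the same shape as $\W^\star_{(n)}$, then $\dist(\M A,\mathcal U_n)\le\|\M M-\W^\star_{(n)}\|$.
\end{lemma}
\begin{proof}
Fix $\M U\in\mathcal U_n$. For orthogonal $\M O$ we have $\M U\M O\in\mathcal U_n$, and
\[
\min_{\M O}\|\M A-\M U\M O\|^2=\|\M M\|^2+\|\W^\star\|^2-2\|\M U^\top\M A\|_* .
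\]
Write $\M M=\M A\M Q'$ and $\W^\star_{(n)}=\M U\M Q$ with contractions $\M Q,\M Q'$. Then $\langle\M M,\W^\star_{(n)}\rangle=\tr(\M Q^\top\M U^\top\M A\M Q')\le\|\M U^\top\M A\|_*$, which gives the claim.
\end{proof}

The next lemma converts correlation between tensors into correlation with the errors of the factors.

\begin{lemma}[Gradient Splitting]\label{lem:split}
Suppose the columns of each $\M A_n$ lie in the span of $\M V_n$, and let $\M U_n\in\mathcal U_n$ be nearest to $\M A_n$. Then $\|\W^\star-\Pi\W^\star\|^2\le\Psi$ and $\sum_n\|\M G_n\|^2\le\|\G\|^2$. Moreover,
\[
\langle\G-\Pi\G,\W^\star\rangle^2\le NR\sum_n\|(\M U_n-\M A_n)^\top\M G_n\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\Pi_n$ apply $\M P_j$ in each mode $j<n$ and $\M I-\M P_n$ in mode $n$. These are mutually orthogonal projections with sum $I-\Pi$. The first claim follows from
\[
\|\Pi_n\W^\star\|\le\|(\M I-\M P_n)\W^\star_{(n)}\|=\|(\M I-\M P_n)\M U_n\|\le\|\M U_n-\M A_n\|.
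\]
Next, $(\Pi_n\G)_{(n)}=\M G_n\M K_n^\top$, where $\M K_n$ is a Kronecker product of $\M V_1,\dots,\M V_{n-1}$ and identities. Its columns are orthonormal, which gives the second claim. Finally, write $\W^\star_{(n)}=\M U_n\M Q_n$ with $\|\M Q_n\|\le\sqrt R$. Since $\M A_n^\top\M G_n=0$,
\[
|\langle\Pi_n\G,\W^\star\rangle|=|\langle\M U_n^\top\M G_n,\M Q_n\M K_n\rangle|\le\sqrt R\,\|(\M U_n-\M A_n)^\top\M G_n\| .
\]
Sum over $n$ and apply Cauchy--Schwarz.
\end{proof}

We measure the progress of the walk by
\[
y=\frac{\Psi}{N\rho^2},\qquad \varphi=\frac{\epsilon+y}{2}.
\]

\begin{lemma}[Walk]\label{lem:walk}
Let $0<\epsilon\le1$, $F>0$, $F\ge\opt$ and $\|\W^0-\W^\star\|\le\rho$. Suppose that $0\le t_0<T$ and that the initial state has $\varphi\le B/(t_0+B)$. Then with probability at least $96^{-(T-t_0)}$, Algorithm~\ref{alg:walk} returns a feasible tensor of loss at most $\max\{(1+\epsilon)\opt,F/2\}$.
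\end{lemma}
\begin{proof}
Every recorded tensor is feasible. Call it \emph{good} if it meets the loss bound. Consider step $t$, put $s=1/(t+B)$, and suppose that $\varphi\le Bs$ at its start. We claim that, unless the tensor recorded in this step is good, the step ends with $\varphi\le B/(t+1+B)$ with conditional probability at least $1/96$.

The claim implies the lemma. With probability at least $96^{-(T-t_0)}$, either a good tensor is recorded or the final state has $\varphi\le B/(T+B)<\epsilon/2$. The latter is impossible because $y\ge0$.

\emph{Step 1: the refit is accurate.} Since $\varphi\le1$, we have $\Psi\le2N\rho^2$. By Lemma~\ref{lem:split},
\[
\|\Pi\W^0-\W^\star\|^2=\|\Pi(\W^0-\W^\star)\|^2+\|\W^\star-\Pi\W^\star\|^2\le(1+2N)\rho^2 .
\]
Hence \eqref{eq:up} gives $f(\Pi\W^0)\le26N\kappa F$. Let $f_\Pi\ge0$ be the minimum of $f$ on the range of $\Pi$. On that space, each gradient step multiplies $f-f_\Pi$ by at most $1-1/\kappa$, and $\|\Pi\nabla f\|^2\le2L(f-f_\Pi)$. Therefore
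\begin{equation}\label{eq:refit}
\|\Pi\G\|^2\le52LN\kappa Fe^{-J/\kappa}\le\mu\epsilon F/8 .
\end{equation}

\emph{Step 2: the gradient correlates with the optimum.} Write $f=f(\W)$, $g=f-\opt$ and $\Delta=\|\W-\W^\star\|^2$. As $\W$ is not good, $f>F/2$ and $g\ge\epsilon f/2\ge\epsilon F/4$. By \eqref{eq:cond} and \eqref{eq:refit},
\[
\langle\G,\W-\W^\star\rangle\ge g+\frac{\mu\Delta}2,\qquad
\langle\Pi\G,\W-\W^\star\rangle\le\frac{\|\Pi\G\|^2}{\mu}+\frac{\mu\Delta}4\le\frac g2+\frac{\mu\Delta}4 .
\]
Subtracting, and using $\Pi\W=\W$, we get
\begin{equation}\label{eq:corr}
\Gamma:=-\langle\G-\Pi\G,\W^\star\rangle\ge g/2+\mu\Delta/4 .
\end{equation}

\emph{Step 3: the reset.} With probability $1/2$ the coin makes the right choice, which is to reset exactly when $\Psi>N\Delta$. Assume that it does, and let $\M A_n,\Psi,y,\varphi$ now refer to the state after this choice. By Lemma~\ref{lem:reset}, $\Psi$ has not increased and $\Psi\le N\Delta$. The columns of $\M A_n$ still lie in the span of $\M V_n$.

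Now $\mu\Delta/4\ge2Fy$. If $f\le2F$, then \eqref{eq:corr} gives
\[
\frac{\Gamma}{\sqrt f}\ge\frac{\epsilon\sqrt f}4+\frac{2Fy}{\sqrt f}\ge\sqrt F\Big(\frac{\epsilon}{4\sqrt2}+\sqrt2\,y\Big)\ge\frac{\varphi\sqrt F}{2\sqrt2}.
\]
If $f>2F$, then $g\ge f/2$, so $\Gamma/\sqrt f\ge\sqrt f/4$. Since $\varphi\le1$, the same bound follows. In both cases
\begin{equation}\label{eq:signal}
\frac{\Gamma^2}{2Lf}\ge\frac{\varphi^2\rho^2}{128\kappa}.
\end{equation}

\emph{Step 4: the move.} Let $\M U_n\in\mathcal U_n$ be nearest to $\M A_n$. Put $\M Z_n=\M G_n\M\Omega_n/\sqrt{2Lf}$ and $\xi=\sum_n\langle\M U_n-\M A_n,\M Z_n\rangle$. Lemma~\ref{lem:split}, \eqref{eq:signal} and \eqref{eq:grad} give
\[
v:=\mathbb E\xi^2=\frac{\sum_n\|(\M U_n-\M A_n)^\top\M G_n\|^2}{2Lf}\ge\frac{\varphi^2\rho^2}{128\kappa NR},
\qquad \mathbb E\sum_n\|\M Z_n\|^2\le R .
\]
The variable $\xi$ is a linear form in four-wise independent signs, so $\mathbb E\xi^4\le3v^2$. By the Paley--Zygmund inequality, $\xi^2\ge v/2$ with probability at least $1/12$. By Markov's inequality, $\sum_n\|\M Z_n\|^2>24R$ with probability at most $1/24$. Allowing for the sign $\sigma$, with probability at least $1/48$ we have both
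\[
\sigma\xi\ge\frac{\varphi\rho}{16\sqrt{\kappa NR}}\qquad\text{and}\qquad\sum_n\|\M Z_n\|^2\le24R .
\]
On this event the new distance is at most $\Psi-2\eta_t\sigma\xi+24R\eta_t^2$. Substituting $\eta_t$, the new value of $\varphi$ is at most
\[
(1-2s)\varphi+12288\,\kappa N^2R^2s^2\le(1-2s)Bs+Bs^2=Bs(1-s)\le\frac{B}{t+1+B}.
\]
Steps 3 and 4 both succeed with probability at least $1/96$, as claimed.
\end{proof}

\begin{theorem}[Main]\label{thm:main}
For $0<\epsilon\le\kappa$, an $(\epsilon,\zeta)$-solution of \eqref{eq:problem} can be found with probability at least $9/10$ using
\[
O\big(\ell\,\kappa\log(N\kappa)\big)\cdot\exp\big(O(\kappa N^2R^2/\epsilon)\big)
\]
queries, where the implied constants are absolute. For $\epsilon\le1$ this is achieved by Algorithm~\ref{alg:tgw}, which queries only tensors of rank at most $R$.
\end{theorem}
\begin{proof}
Let $\epsilon\le1$. In each round of Algorithm~\ref{alg:tgw} we have $F=f(\widehat\W)\ge\opt$, so \eqref{eq:dist} gives $\|\widehat\W-\W^\star\|\le\rho$. By Lemma~\ref{lem:reset}, the walk starts with $y\le1$ and hence $\varphi\le1$. Thus Lemma~\ref{lem:walk} applies with $t_0=0$, and each round succeeds with conditional probability at least $96^{-T}$.

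A successful round either halves the loss or brings it to at most $(1+\epsilon)\opt$. Hence $\ell$ successes suffice. They take at most $\ell\cdot96^T$ rounds in expectation, and Markov's inequality gives the probability $9/10$. A round makes $O(TJ)$ queries, and $T=O(\kappa N^2R^2/\epsilon)$.

For $1<\epsilon<5$, run the same algorithm with accuracy $1$.

For $\epsilon\ge5$, we use a warm start and only the last part of the walk. Put $\tau=\max\{(1+\epsilon)\opt,\zeta\}$. We may assume $\tau<f(0)$, since otherwise $0$ is a solution. In $O(\ell\kappa\log(2\kappa))$ steps, unconstrained gradient descent finds $\W^0$ with
\[
f(\W^0)\le\min f+\zeta/(1+\epsilon)\le2\tau/(1+\epsilon).
\]
One of the values $F=2^j\zeta$, $0\le j\le\ell$, lies in $[\tau,2\tau]$. For this $F$, \eqref{eq:dist} gives $\|\W^0-\W^\star\|^2\le\bar y\rho^2/4$, where $\bar y=6/(1+\epsilon)\le1$.

A best rank-$R$ approximation of $\W^0_{(n)}$ lies within $2\|\W^0-\W^\star\|$ of $\W^\star_{(n)}$. So the walk starts with $y\le\bar y$, by Lemma~\ref{lem:reset}. Lemma~\ref{lem:walk} therefore applies to $\mathrm{Walk}(\W^0,F,1,t_0)$ with $t_0=\lfloor B(1-\bar y)/(1+\bar y)\rfloor$. Here $T=B+1$, so
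\[
T-t_0\le2B\bar y+2=O(\kappa N^2R^2/\epsilon).
\]
A successful walk returns loss at most $\max\{2\opt,F/2\}\le\tau$. Run $3\cdot96^{T-t_0}$ walks for each value of $F$, and return the best among their outputs and $0$. The failure probability is at most $e^{-3}$.
\end{proof}

\subsection{Optimality of the Exponent}

Our bounds on running time assume the randomized Gap Exponential Time Hypothesis (Gap-ETH) \citep{dinur,mr}. By the linear-size reductions of \citet{py}, it gives constants $w$ and $0<\gamma_0<1$ for which each of the following tasks needs randomized time $2^{\Omega(m)}$.
\begin{itemize}
\item[(G1)] Given a formula on $m$ variables, with three literals per clause and at most $w$ occurrences per variable, distinguish whether it is satisfiable or every assignment violates at least $\gamma_0m$ clauses.
\item[(G2)] Given a graph on $m$ vertices of degree at most $w$, and a number $z\le wm$, distinguish whether the least number of uncut edges in a bipartition is at most $z$ or at least $z+\gamma_0m$.
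\end{itemize}

\begin{theorem}[Lower Bounds]\label{thm:lower}
There are constants $c,\kappa_0,\epsilon_0>0$ with the following properties.
\begin{itemize}
\item[(a)] Let $N\ge2$, $R\ge1$, $\epsilon>0$ and $\kappa\ge\kappa_0(1+\epsilon)$. Suppose a randomized algorithm finds an $(\epsilon,cf(0))$-solution with probability at least $1/2$ for every loss of condition number $\kappa$. Then it makes at least $\exp(c\kappa R^2/\epsilon)$ queries in the worst case, even if it may query tensors of any rank.
\item[(b)] Under Gap-ETH, no randomized algorithm does this for explicitly given losses in time $\exp(c\kappa R^2/\epsilon)$ times a polynomial in the input size. This holds even if only one of $\kappa,R,1/\epsilon$ grows.
\item[(c)] Under Gap-ETH, a $(1+\epsilon_0)$-approximation for weighted least squares over rank-one matrices cannot be found in time $\exp(c\kappa)$ times a polynomial.
\end{itemize}
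\end{theorem}

It suffices to treat matrices, since further modes can have dimension one. Parts (a) and (b) use one construction, in which the rank constraint rewards a block of $kR$ entries for having a large norm.

\begin{definition}[Test Function]
Fix constants $0<\gamma\le1/3$ and $K$. A \emph{test function} is a convex function $h:\R^d\to[0,\infty)$ with $h(0)=0$ and $K$-Lipschitz gradient. It \emph{accepts} $\M s\in\{\pm1\}^d$ if $h(\M s)=0$. It is \emph{rejecting} if
\[
h(\M x)\ge(1+3\gamma)\|\M x\|^2-(1-2\gamma)d\qquad\text{for all }\M x .
\]
\end{definition}

Put $a=7/\gamma^3$ and $K_0=6a+3+K$, and assume $\kappa\ge60K_0(1+\epsilon)/\gamma$. Set
\[
\tau=\frac{\gamma R(1+\epsilon)}{2\epsilon},\qquad\nu=\frac{\gamma}{60(1+\epsilon)},\qquad
k=\lfloor2\tau\nu\kappa\rfloor=\Big\lfloor\frac{\gamma^2\kappa R}{60\epsilon}\Big\rfloor,\qquad d=kR .
\]
Then $k\ge\lfloor\gamma K_0R\rfloor\ge100R$ and $d\ge\gamma^2\kappa R^2/(120\epsilon)$. Write a square matrix of size $R+k$ as
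\[
\M W=\begin{pmatrix}\M E&\M Z^\top\\ \M U&\M H\end{pmatrix},\qquad\M E\in\R^{R\times R},\qquad\M x=\sqrt k\,\mathrm{vec}(\M U)\in\R^d ,
\]
and define
\begin{align*}
p(\M W)&=a\|\M E-\M I\|^2+a\|\M U-\M Z\|^2+\big(\|\M H\|-5\sqrt R\big)_+^2+h(\M x)/k,\\
f_h(\M W)&=p(\M W)+\frac{(R+\gamma R/\epsilon-\tr\M H)^2}{4\tau}+\nu\|\M W\|^2 .
\end{align*}
For a sign vector $\M s$, let $\M U_{\M s}$ be the block $\M U$ with $\M x=\M s$. Call $\M s$ \emph{typical} if $\|\M U_{\M s}\M U_{\M s}^\top\|^2\le25R$. For uniform $\M s$ this quantity has mean $R+R(R-1)/k\le2R$, so $\M s$ is typical with probability at least $23/25$.

\begin{lemma}[Embedding]\label{lem:embed}
The loss $f_h$ is nonnegative, satisfies \eqref{eq:cond} with $\mu=2\nu$ and $L=2\nu\kappa$, and has $f_h(0)\le15\tau/\gamma^4$. If $h$ accepts a typical $\M s$, then $(1+\epsilon)\opt\le\tau-\gamma R/30$. If $h$ is rejecting, then $\opt\ge\tau$.
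\end{lemma}
\begin{proof}
All terms are convex and nonnegative, and the last is $2\nu$-strongly convex. The gradient has Lipschitz constant at most $K_0+k/(2\tau)\le2\nu\kappa$. Since $R+\gamma R/\epsilon\le2\tau/\gamma$, we have $f_h(0)\le2a\tau/\gamma+\tau/\gamma^2\le15\tau/\gamma^4$.

If $h$ accepts a typical $\M s$, take $\M E=\M I$, $\M U=\M Z=\M U_{\M s}$ and $\M H=\M U\M U^\top$. This matrix has rank $R$, and it satisfies $p(\M W)=0$, $\tr\M H=R$ and $\|\M W\|^2\le28R$. Hence
\[
(1+\epsilon)f_h(\M W)\le\frac{\gamma R}{2\epsilon}+\frac{28\gamma R}{60}=\tau-\frac{\gamma R}{30}.
\]

Now let $h$ be rejecting and let $\rank\M W\le R$. The number $b$ of singular values of $\M E-\M I$ above $\gamma$ is at most $\|\M E-\M I\|^2/\gamma^2$. Removing them gives $\M E_0$ with $\|\M E_0-\M I\|_{\rm op}\le\gamma$ and $\rank(\M E-\M E_0)=b$. Replacing $\M E$ by $\M E_0$ raises the rank of $\M W$ by at most $b$. So the Schur complement $\M H-\M U\M E_0^{-1}\M Z^\top$ has rank at most $b$. If $\M Q$ is the orthogonal projection onto its column space, then
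\[
\tr\M H=\tr(\M Q\M H)+\tr\big((\M I-\M Q)\M U\M E_0^{-1}\M Z^\top\big)\le\sqrt b\,\|\M H\|+\frac{\|\M U\|\|\M Z\|}{1-\gamma}.
\]
With $r=(\|\M H\|-5\sqrt R)_+$, the two terms satisfy
\begin{align*}
\sqrt b\,\|\M H\|&\le5\sqrt{bR}+\sqrt b\,r\le\gamma R+\frac{25b}{4\gamma}+r^2+\frac b4\le\gamma R+r^2+a\|\M E-\M I\|^2,\\
\frac{\|\M U\|\|\M Z\|}{1-\gamma}&\le\frac{(1+\gamma)\|\M U\|^2+\|\M U-\M Z\|^2/(4\gamma)}{1-\gamma}\le(1+3\gamma)\|\M U\|^2+a\|\M U-\M Z\|^2 .
\end{align*}
Because $h$ is rejecting, $(1+3\gamma)\|\M U\|^2\le h(\M x)/k+(1-2\gamma)R$. Altogether, $\tr\M H\le p(\M W)+(1-\gamma)R$. In terms of $u=R+\gamma R/\epsilon-\tr\M H$, this reads $p(\M W)\ge2\tau-u$. Thus $f_h(\M W)\ge2\tau-u+u^2/(4\tau)\ge\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $c\le\gamma^4/30$. Then, if $h$ accepts a typical vector, every $(\epsilon,cf_h(0))$-solution has loss below $\tau$.

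(a) Let $\gamma=1/7$ and $K=8$. Let $C_0\subset\R^d$ be the ball of radius $\sqrt d/2$ about the origin, and let $C_{\M s}$ be the convex hull of $C_0\cup\{\M s\}$. Define
\[
h_0=4\dist(\cdot,C_0)^2,\qquad h_{\M s}=4\dist(\cdot,C_{\M s})^2 .
\]
The function $h_{\M s}$ accepts $\M s$. The function $h_0$ is rejecting, since $\|\M x\|^2\le d/2+2\dist(\M x,C_0)^2$.

Suppose that $\langle\M x,\M s\rangle\le\sqrt d\,\|\M x\|/2$. If $\M x\notin C_0$, the halfspace supporting $C_0$ at the point nearest to $\M x$ also contains $\M s$. So $\M x$ has the same nearest point in $C_0$ and in $C_{\M s}$, and this is also true when $\M x\in C_0$. Hence $h_0$ and $h_{\M s}$ have the same value and gradient at $\M x$. For fixed $\M x$ and uniform $\M s$, Hoeffding's inequality shows that the supposition fails with probability at most $e^{-d/8}$.

Fix the coins of an algorithm that makes $q$ queries, and run it on $f_{h_0}$. With probability at least $1-(q+1)e^{-d/8}$ over $\M s$, the two losses agree to first order at all its queries and at its output. In that case the run on $f_{h_{\M s}}$ is identical, and its output is infeasible or has loss at least $\tau$. The average success probability is therefore at most $2/25+(q+1)e^{-d/8}$. As $d\ge100$, success probability $1/2$ forces $q\ge e^{d/16}$.

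(b) Take a formula from (G1) and let $\gamma=\gamma_0/(56w)$. Choose the growing parameter to be the least integer for which $d\ge m$. Then $d\le2m$ for large $m$. Pad the formula to $d$ variables, and negate each variable at random, so that any fixed satisfying assignment becomes uniform. Read each literal as a linear function $\pm x_i$, and define
\[
h(\M x)=\frac3\gamma\sum_i(|x_i|-1)_+^2+\sum_{\text{clauses }(l_1,l_2,l_3)}\big(-1-l_1(\M x)-l_2(\M x)-l_3(\M x)\big)_+^2 .
\]
This is a test function with $K=6/\gamma+6w$, and it accepts every satisfying assignment.

Suppose instead that every assignment violates at least $\gamma_0d/2$ clauses. Let $\bar{\M x}$ be $\M x$ clipped to $[-1,1]^d$. A clause violated by the signs of $\M x$ either contributes at least $1/4$ to $h$, or contains a variable with $|x_i|<1/2$. So the clause sum plus $\sum_i(1-\bar x_i^2)$ is at least $\gamma_0d/(8w)=7\gamma d$. This gives
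\[
h(\M x)\ge\tfrac3\gamma\|\M x-\bar{\M x}\|^2+\|\bar{\M x}\|^2-(1-7\gamma)d .
\]
On the other hand, $\|\M x\|^2\le(1+\gamma)\|\bar{\M x}\|^2+(1+1/\gamma)\|\M x-\bar{\M x}\|^2$, so
\[
(1+3\gamma)\|\M x\|^2\le\tfrac3\gamma\|\M x-\bar{\M x}\|^2+\|\bar{\M x}\|^2+5\gamma d .
\]
Thus $h$ is rejecting. By Lemma~\ref{lem:embed}, comparing the returned loss with $\tau$ solves (G1) with one-sided error and constant success probability. Since $\kappa R^2/\epsilon=O(m)$, a small enough $c$ contradicts Gap-ETH.

(c) Take a graph from (G2), and let $z^\star$ be its least number of uncut edges. For a small constant $\gamma$, define on $m\times m$ matrices
\[
f(\M W)=\frac{8w}{\gamma^2}\sum_i(W_{ii}-1)^2+\sum_{\text{edges }\{i,j\}}\big[(W_{ij}+1)^2+(W_{ji}+1)^2\big]+\frac\gamma m\|\M W\|^2 .
\]
Here $\kappa=O(m)$. Taking $\M W=\M s\M s^\top$ for an optimal bipartition $\M s$ gives $\opt\le8z^\star+\gamma m$.

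Conversely, let $\M W=\M u\M v^\top$, and split the vertices by the sign of $u_i$. A vertex with $W_{ii}<1-\gamma$ contributes at least $8w$, which pays $8$ for each of its edges. Every other uncut edge has $W_{ij},W_{ji}>0$ and $W_{ij}W_{ji}=W_{ii}W_{jj}\ge(1-\gamma)^2$. It therefore contributes at least $2(2-\gamma)^2\ge8(1-\gamma)$. Hence $\opt\ge8(1-\gamma)z^\star$. For small enough $\gamma$ and $\epsilon_0$, a $(1+\epsilon_0)$-approximation solves (G2).
\end{proof}

\section{Applications of Tensor Regression}

In this section $N=3$ and $\epsilon\le1$. The model of \citet{yu16} has a separate design for each slice $\M W_m=\W_{:,:,m}$:
\begin{equation}\label{eq:slice}
f(\W)=\sum_{m=1}^{D_3}\|\M Y_m-\M X_m\M W_m\|^2 .
\end{equation}
Its isometry constant $\delta_R$ is the least $\delta$ such that $\sum_m\|\M X_m\M W_m\|^2$ lies within $(1\pm\delta)\|\W\|^2$ whenever $\rank(\W)\le R$. Let $S=\sum_m(\nnz\M X_m+\nnz\M Y_m)+D_1+D_2D_3$, where $\nnz$ counts nonzero entries.

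\begin{corollary}[Linear Time and Small Memory]\label{cor:slice}
Suppose $\delta_1\le\delta<1$, and let the responses be arbitrary. With probability at least $9/10$, TGW finds an $(\epsilon,\zeta)$-solution for \eqref{eq:slice} in
\[
\exp\Big(O\Big(\frac{R^2}{(1-\delta)\epsilon}\Big)\Big)\cdot S\,\ell
\]
operations. Besides the read-only data, it stores $O(R(D_1+D_2+D_3)+R^3)$ numbers.
\end{corollary}
\begin{proof}
Testing on $\M u\otimes\M v\otimes\M e_m$ gives $(1-\delta)\M I\preceq\M X_m^\top\M X_m\preceq(1+\delta)\M I$. So Theorem~\ref{thm:main} applies with $\kappa=(1+\delta)/(1-\delta)$.

Keep all iterates in Tucker form, so that $\M W_m=\M V_1\M C_m\M V_2^\top$ with $\M C_m$ computable in $O(R^3)$ operations. The $m$th slice of the gradient is $\M D_m=2\M X_m^\top(\M X_m\M V_1\M C_m\M V_2^\top-\M Y_m)$. The walk uses it only through $\M V_1^\top\M D_m\M V_2$, $\M V_1^\top\M D_m$, and the product of $\M D_m$ with a $D_2\times R$ block of $\M\Omega_1$. These products and the loss can be accumulated over the rows of $(\M X_m,\M Y_m)$ within the stated memory. The cost is $O(R^3)$ per nonzero entry plus $O(R^3D_2)$ per slice. The signs are generated on demand from a seed of $O(1)$ words, and the projections $\M I-\M P_n$ are applied after summing over the slices.
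\end{proof}

The instances of Theorem~\ref{thm:lower}(c) have the form \eqref{eq:slice} with $D_2=1$, and after rescaling they have $1/(1-\delta)=O(\kappa)$. Under Gap-ETH, the dependence on $\delta$ in the corollary is therefore optimal.

\subsection{Multi-linear Multi-task Learning}

Here each task $t\in[D_2]\times[D_3]$ has its own data, and $f(\W)=\sum_t\|\M y^t-\M X^t\M w^t\|^2$, where $\M w^t$ is the $t$th column of $\W_{(1)}$ \citep{romera}. Theorem~\ref{thm:main} applies directly when all the matrices $\M X^{t\top}\M X^t$ have their spectra in $[\mu/2,L/2]$. Diagonal designs give weighted low-rank approximation with weights of bounded ratio and arbitrary rank.

Some tasks may have few examples or none. In that case let $\Lambda=\max_t\|\M X^t\|_{\rm op}^2$, fix $\beta,\zeta>0$, and apply the theorem to $f+(\zeta/\beta^2)\|\cdot\|^2$. This loss has condition number at most $1+\Lambda\beta^2/\zeta$. We obtain a tensor of rank at most $R$ with
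\[
f(\widehat\W)\le(1+\epsilon)\Big(\min_{\rank(\W)\le R,\ \|\W\|\le\beta}f(\W)+\zeta\Big),
\]
with no incoherence assumption and for any pattern of missing tasks.

\subsection{Spatio-temporal Forecasting}

In forecasting, $\M X_m$ holds the lagged observations of variable $m$. A graph Laplacian $\M L$ on the locations adds the penalty $\lambda\sum_m\tr(\M X_m\M W_m\M L\M W_m^\top\M X_m^\top)$ to \eqref{eq:slice} \citep{bahadori}. The Hessian on slice $m$ is $2(\M I+\lambda\M L)\otimes\M X_m^\top\M X_m$, so the penalty multiplies $\kappa$ by at most $1+\lambda\|\M L\|_{\rm op}$. Serial correlation and spatial smoothing can each push $\kappa$ above $2$. Theorem~\ref{thm:main} still applies whenever the lag matrices have full column rank.

\section{Discussion}

(1) A common baseline minimizes $f$ without the constraint and then truncates the higher-order SVD \citep{hosvd}. The truncation is optimal within a factor $N$ in squared distance, so \eqref{eq:cond} shows that the baseline has loss at most $N\kappa\cdot\opt$. By Theorem~\ref{thm:lower}(a), improving this factor to $\kappa/\kappa_0$ for general losses already takes $\exp(\Omega(R^2))$ queries.

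(2) For $\epsilon\le1$, our proofs use the lower inequality in \eqref{eq:cond} only when $\rank(\W'-\W)\le2R$. Restricted strong convexity is therefore enough. The upper inequality is used in all directions, through \eqref{eq:grad}.

(3) These are worst-case complexity results. The constants are far too large to use the stated number of restarts in practice, and we report no experiments. We do not know whether the factor $N^2$ is necessary. For least squares, as opposed to general convex losses, we have shown optimality only in $\kappa$.

\section{Conclusion}

Rank-constrained tensor regression admits an approximation scheme at every finite condition number, with no increase in rank, no planted model and no projection oracle. A random walk on the factors, driven by sketched gradients, achieves this with a number of queries that does not depend on the dimensions. For tensors of fixed order, its exponent $\kappa R^2/\epsilon$ cannot be improved by more than a constant factor.

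{\small
\begin{thebibliography}{99}

\bibitem[Alon et~al.(1999)]{ams} N.~Alon, Y.~Matias, and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 58, 1999.

\bibitem[Axiotis \& Sviridenko(2022)]{as22} K.~Axiotis and M.~Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In \emph{ICML}, 2022. arXiv:2204.08274.

\bibitem[Bahadori et~al.(2014)]{bahadori} M.~T. Bahadori, R.~Yu, and Y.~Liu. Fast multivariate spatio-temporal analysis via low rank tensor learning. In \emph{NIPS}, 2014.

\bibitem[Bernasconi \& Malavolta(2026)]{bm} M.~Bernasconi and G.~Malavolta. Polynomial-time algorithms for nuclear tensor norms and multipartite quantum separability. arXiv:2610.03637, 2026.

\bibitem[Bhatia et~al.(2019)]{bhatia} R.~Bhatia, T.~Jain, and Y.~Lim. On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo. Math.}, 37, 2019.

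\bibitem[Brieden et~al.(2001)]{brieden} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz, and M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 48, 2001.

\bibitem[Chen et~al.(2019)]{chen} H.~Chen, G.~Raskutti, and M.~Yuan. Non-convex projected gradient descent for generalized low-rank tensor regression. \emph{JMLR}, 20, 2019.

\bibitem[De~Lathauwer et~al.(2000)]{hosvd} L.~De~Lathauwer, B.~De~Moor, and J.~Vandewalle. A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 21, 2000.

\bibitem[Dinur(2016)]{dinur} I.~Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

\bibitem[Gillis \& Glineur(2011)]{gillis} N.~Gillis and F.~Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM J. Matrix Anal. Appl.}, 32, 2011.

\bibitem[Haupt et~al.(2017)]{haupt} J.~Haupt, X.~Li, and D.~P. Woodruff. Near optimal sketching of low-rank tensor regression. In \emph{NIPS}, 2017.

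\bibitem[Hillar \& Lim(2013)]{hillar} C.~J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{J. ACM}, 60, 2013.

\bibitem[Jain et~al.(2010)]{jain} P.~Jain, R.~Meka, and I.~S. Dhillon. Guaranteed rank minimization via singular value projection. In \emph{NIPS}, 2010.

\bibitem[Mahankali et~al.(2024)]{mwz} A.~V. Mahankali, D.~P. Woodruff, and Z.~Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. In \emph{ITCS}, 2024. arXiv:2207.07417.

\bibitem[Manurangsi \& Raghavendra(2017)]{mr} P.~Manurangsi and P.~Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{ICALP}, 2017.

\bibitem[Papadimitriou \& Yannakakis(1991)]{py} C.~H. Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. Syst. Sci.}, 43, 1991.

\bibitem[Rauhut et~al.(2017)]{rauhut} H.~Rauhut, R.~Schneider, and \v{Z}.~Stojanac. Low rank tensor recovery via iterative hard thresholding. \emph{Linear Algebra Appl.}, 523, 2017.

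\bibitem[Razenshteyn et~al.(2016)]{rsw} I.~Razenshteyn, Z.~Song, and D.~P. Woodruff. Weighted low rank approximations with provable guarantees. In \emph{STOC}, 2016.

\bibitem[Romera-Paredes et~al.(2013)]{romera} B.~Romera-Paredes, H.~Aung, N.~Bianchi-Berthouze, and M.~Pontil. Multilinear multitask learning. In \emph{ICML}, 2013.

\bibitem[Sch\"oning(1999)]{schoning} U.~Sch\"oning. A probabilistic algorithm for $k$-SAT and constraint satisfaction problems. In \emph{FOCS}, 1999.

\bibitem[Shalev-Shwartz et~al.(2011)]{sgs} S.~Shalev-Shwartz, A.~Gonen, and O.~Shamir. Large-scale convex minimization with a low-rank constraint. In \emph{ICML}, 2011.

\bibitem[Shyamalkumar \& Varadarajan(2007)]{sv} N.~D. Shyamalkumar and K.~Varadarajan. Efficient subspace approximation algorithms. In \emph{SODA}, 2007.

\bibitem[Song et~al.(2019)]{swz} Z.~Song, D.~P. Woodruff, and P.~Zhong. Relative error tensor low rank approximation. In \emph{SODA}, 2019.

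\bibitem[Yu \& Liu(2016)]{yu16} R.~Yu and Y.~Liu. Learning from multiway data: Simple and efficient tensor regression. In \emph{ICML}, 2016. arXiv:1607.02535.

\bibitem[Zhang et~al.(2019)]{zsl} R.~Y. Zhang, S.~Sojoudi, and J.~Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. \emph{JMLR}, 20, 2019.

\end{thebibliography}
}
\end{document}
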